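# The Price of Lag Fragmentation in Learning Instrumented Directed Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the lags of a variable are nearly collinear, the evidence for a causal edge spreads over lags that the data cannot tell apart. We ask how many observations this costs. We study linear directed cyclic graphs with $Q$ outcomes, $L$ candidate lags, at most $s$ parents per outcome and a bounded number of active lags per edge. Errors are uncorrelated, each outcome has its own instrument, and dependence between different series is bounded. Correlation among the lags of one series is unrestricted.

For Gaussian data with one transition from each of $N$ individuals, a polynomial-time algorithm recovers the graph once
$$N\gtrsim \frac{\log(QL)}{\beta^2}+\frac{s\log 2L}{\beta},$$
where $\beta$ is the weakest edge strength. For small $\beta$, $L\ge3$ and $2\le s\lesssim\beta^{-2}$, we prove that this order is optimal whenever $s\le1/\beta$ or $L\ge s^2$. The second term is absent for well-conditioned lags, and it can raise the cost from $\beta^{-2}$ to $\beta^{-3}$. For sub-exponential data, including Laplace errors, $N\gtrsim s\log(QL)/\beta^2+\log^3(QL)$ suffices.

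The algorithm is built on closed-form lag Bayes factors, applied to an amplified residual and then averaged. Under sub-Gaussian noise and a curvature condition between parents, this iteration reaches a sharp oracle inequality at a geometric rate, for every product prior that allows edges to be absent.

## 1 INTRODUCTION

A directed cyclic graph (DCG) describes feedback among repeatedly measured outcomes, within a visit and across visits [Jin et al., 2025]. Such outcomes are usually persistent, so neighbouring lags carry almost the same information. It can then be clear that one outcome affects another, yet impossible to say at which lag.

Maadi and Cripps [2026] call the resulting dilution of evidence *posterior fragmentation*. They give each ordered pair a single categorical lag and pool its evidence through closed-form Bayes factors. Their consistency theorem fixes the dimension, conditions on latent error scales and assumes that the true lag is separated from its competitors. It gives neither a sample size nor a running time. Their underlying question therefore remains open: can edges be found efficiently when lags cannot, and at what statistical cost?

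General tools do not settle this question.

- Lasso guarantees for autoregressions deteriorate with persistence [Basu and Michailidis, 2015]. Coordinate-separable penalties can be provably slow on nearly collinear pairs [Zhang et al., 2017].
- Group penalties [Bolstad et al., 2011] tolerate collinearity once each group is orthonormalised, but pay $L$ per edge in place of $\log L$ [Lounici et al., 2011].
- Guarantees for spike-and-slab computation impose eigenvalue or isometry conditions on sparse sets of columns [Yang et al., 2016, Kumar et al., 2025; see also Kumar et al., 2026]. Two adjacent lags can already violate them.

We prove three results.

1. **A Bayes-factor iteration with a global guarantee** (Sections 3.1–3.2; Theorem 1). For any product prior with an atom at zero, it attains the oracle inequality of exponential weighting against sparse product comparators. The leading constant is one, and the complexity term is divided by a between-parent curvature. The noise must be sub-Gaussian, but the model may be misspecified.
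2. **Polynomial-time recovery without lag separation** (Section 3.3; Theorem 2, Corollary 1). Under Assumptions 1–4, we recover instrumented cyclic graphs at the sample sizes in the abstract. A bounded number of lags may be active together, which is the extension that Maadi and Cripps propose as future work.
3. **An unavoidable price of fragmentation** (Section 4; Theorem 3). The unresolved lags of many true parents can act together as a hidden confounder. Over Gaussian models with an unknown law for the past, this forces the term $s\log L/\beta$ when $L\ge s^2$, for every estimator.

Appendix A credits the ideas on which the proofs draw.

## 2 INSTRUMENTED LONGITUDINAL DCG MODEL

For each of $N$ independent, identically distributed individuals we record outcomes $Y_q$ and covariates $X_q$, $q=1,\dots,Q$, together with their values at the $L$ preceding visits. Here $Q\ge2$ and $L\ge1$. Variables are centred and covariates have unit variance. The structural equations are

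$$
Y_q=\sum_{p\ne q}f_{qp}+f_{qq}+c_qX_q+E_q,\qquad
f_{qp}=\sum_{\ell=0}^{L}(B_\ell)_{qp}Y_p^{(-\ell)},\qquad
X_q=a_q+\eta_q. \tag{1}
$$

The terms $f_{qq}$ and $a_q$ are linear in past values of $Y_q$ and $X_q$. The matrix $B_0$ has zero diagonal and may contain cycles, and $I-B_0$ is invertible. The law of the past is unknown and need not be stationary.

**Blocks and edges.** Block $p$ has $2L+1$ *positions*: the current and past values of $Y_p$, and the past values of $X_p$. Put $U_q=c_q\eta_q+E_q$. For $p\ne q$, the *strength* of $p\to q$ is
$$\beta_{qp}=\operatorname{sd}(f_{qp})/\operatorname{sd}(U_q).$$
The target graph contains $p\to q$ exactly when $\beta_{qp}>0$. We write $\Gamma=\log(QL)$.

**Assumption 1 (Instruments).** *The pairs $(\eta_q,E_q)$ are uncorrelated across $q$ and with the past, and $|\operatorname{corr}(X_q,U_q)|\ge\rho>0$.*

**Assumption 2 (Few Active Lags).** *Each outcome has at most $s$ parents, where $s\ge1$. Each $f_{qp}$ uses at most $k$ positions, and so do $Y_q$, $f_{qq}$ and $a_q$ together.*

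**Assumption 3 (Between-Series Conditioning).** *There is $\lambda\in(0,1]$ such that, whenever $\xi_p$ is a linear form in block $p$,*
$$\lambda\sum_p\operatorname{Var}\xi_p\le\operatorname{Var}\sum_p\xi_p\le\lambda^{-1}\sum_p\operatorname{Var}\xi_p .$$

**Assumption 4 (Tails).** *Every linear form $\xi$ in the recorded variables satisfies $(\mathbb E|\xi|^r)^{1/r}\le\kappa r\operatorname{sd}(\xi)$ for all $r\ge2$.*

Assumption 4 holds with an absolute constant for linear combinations of independent Gaussian and Laplace variables. Assumption 3 allows the covariance within a block to be singular. Applied to $U_q$, it gives

$$\sum_{p\ne q}\beta_{qp}^2\le1/\lambda. \tag{2}$$

**Remark 1 (Persistence Is Unrestricted).** Let $z$ be the backshift operator and $0\le\varphi<1$. Consider $(1-\varphi z)Y=B(z)Y+X+E$, with independent standard white noises $X,E$ and $\sup_{|z|\le1}\|B(z)\|\le(1-\varphi)/4$. The transfer function from $(E,X)$ to $((1-\varphi z)Y-X,\,X)$ is within $\sqrt2/3$ of the identity. Block $p$ lies in the closed span of the $p$th coordinates of the latter process. Hence Assumption 3 holds with $\lambda=1/8$, for every $\varphi$ and $L$.

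**From cycles to regression.** Regressing $Y_q$ on current outcomes is biased by feedback. Regressing its instrument on them is not.

**Lemma 1 (Reverse Regression).** *Under Assumptions 1–2,*
$$X_q=\sum_p h_{qp}+\varepsilon_q, \tag{3}$$
*where $\varepsilon_q$ is uncorrelated with every block and $h_{qp}$ uses at most $k$ positions of block $p$. For $p\ne q$, $h_{qp}$ is proportional to $f_{qp}$, and $\rho\beta_{qp}\le\operatorname{sd}(h_{qp})\le\beta_{qp}$.*

*Proof.* Let $b_q=\mathbb E(\eta_qU_q)/\mathbb EU_q^2$ and $\varepsilon_q=\eta_q-b_qU_q$. This residual is uncorrelated with the past and with every $U_p$. Since $I-B_0$ is invertible, these variables span all blocks. Substituting $U_q=Y_q-\sum_pf_{qp}-c_qa_q$ into $X_q=a_q+b_qU_q+\varepsilon_q$ gives (3), with $h_{qp}=-b_qf_{qp}$ for $p\ne q$. Finally, $|b_q|\operatorname{sd}(U_q)=|\operatorname{corr}(X_q,U_q)|$. □

## 3 PROPOSED METHOD

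### 3.1 AMPLIFIED BAYES-FACTOR ITERATION

Consider first a regression with response $y\in\mathbb R^N$ and a fixed design. Parent $p$ contributes a vector $f_p\in\mathbb R^N$. Its prior $\Pi_p$ satisfies $\Pi_p(\{0\})>0$. For $f=(f_1,\dots,f_Q)$, write
$$Sf=\sum_pf_p,\qquad \|f\|_B^2=\sum_p\|f_p\|^2 .$$

**Definition 1 (Block Curvature).** *Let $\lambda\in(0,1]$, $s\ge1$ and $J=\lceil32/\lambda\rceil$. The priors have block curvature $\lambda$ at sparsity $s$ if $\|Sh\|^2\ge\lambda\|h\|_B^2$ whenever each $h_p$ is a linear combination of $n_p\le2J$ points of $\operatorname{supp}\Pi_p$ and $\sum_pn_p\le4J(s+2)$.*

With a single parent this holds with $\lambda=1$, however collinear its lags are.

**Algorithm 1 (Amplified Iteration).** The inputs are $\lambda$, $s$, a temperature $\tau>0$ and a number of sweeps $T$. Set $\nu=\lambda/4$, $\gamma=\lambda/\{256(s+2)\}$ and $m=\bar m=0$. Repeat the following $T$ times.

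1. Form $u_p=m_p+(y-Sm)/\nu$ for each $p$.
2. Compute the single-parent posteriors
$$\pi_p(df)\propto\exp\Big\{-\frac{\nu}{2\tau}\|u_p-f\|^2-\omega\mathbf 1(f\ne0)\Big\}\Pi_p(df).$$
Use $\omega=0$ if this gives $\sum_p\pi_p(f\ne0)\le s+1$. Otherwise find by bisection an $\omega>0$ that puts this sum in $[s,s+1]$.
3. Set $\bar m\leftarrow(1-\gamma)\bar m+\gamma m$. Then set $m_p\leftarrow(1-2\gamma)m_p+2\gamma\,\mathbb E_{\pi_p}f$ for each $p$.

Return $m$ and $\hat m=(m+\bar m)/2$.

For a categorical lag with a Gaussian slab, step 2 is the closed-form calculation of Maadi and Cripps [2026, Theorem 1]. It uses unit weights, noise variance $\tau/\nu$, and $u_p$ as the partial residual. The ordinary partial residual corresponds to $\nu=1$. Amplifying by $1/\nu$ exposes a better lag even when the other parents have adapted to the current one. Averaging prevents the amplified moves from overshooting.

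### 3.2 A SHARP ORACLE INEQUALITY

**Theorem 1 (Global Guarantee for Product Priors).** *Let $y=\theta+\varepsilon$, where $\theta\in\mathbb R^N$ is arbitrary and $\mathbb Ee^{\langle\varepsilon,h\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$. Let $\Pi=\bigotimes_p\Pi_p$ be a probability measure with $\Pi(\{0\})>0$ and block curvature $\lambda$ at sparsity $s$. Run Algorithm 1 with $\tau=16\sigma^2/\lambda$.*

*Fix any product probability measure $\pi^\circ$ with finite second moments and at most $s$ nonzero blocks in expectation. With probability at least $1-\delta$,*

$$
\|\theta-S\hat m\|^2\le\mathbb E_{\pi^\circ}\|\theta-Sf\|^2+\frac{32\sigma^2}{\lambda}\Big\{\mathrm{KL}(\pi^\circ\|\Pi)+\log\frac1\delta\Big\}+e^{-\gamma T}R_0,
$$

*where $R_0=\|y\|^2+\|\theta\|^2-\tau\log\Pi(\{0\})$.*

*Proof sketch; full proof in Appendix B.* Each $m_p$ is the mean of a running mixture of posteriors. We track a potential that adds the mixtures' variances and divergences to the squared loss. Random draws from the mixtures extend Definition 1 to the dense iterates, and the variance term absorbs the error of that extension. The potential then contracts geometrically to the comparator's level. □

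The number of sweeps needed is $s/\lambda$ times a logarithm, and no warm start is required. The curvature may be any positive constant. Since $\theta$ is arbitrary, the theorem also covers truths with many active lags.

### 3.3 EDGE RECOVERY WITHOUT LAG SEPARATION

From here on, $C$ and $C_j$ depend only on $(k,\lambda,\rho,\kappa)$. Split the individuals into two halves and treat each regression (3) separately.

**First stage.** For each set $A$ of at most $k$ positions in block $p$, let $\mathrm{Leb}_{p,A}$ be Lebesgue measure on the span of its data columns. Zero spans are omitted. Use the flat slab

$$\Pi_p=\delta_0+\varpi\sum_A\mathrm{Leb}_{p,A},\qquad\varpi=e^{-C_1\Gamma}. \tag{4}$$

Each posterior is then an explicit mixture of a point mass and Gaussians. On the first half, run Algorithm 1 with curvature $\lambda/4$, sparsity $s+1$, $\tau=1$ and $T=\lceil\gamma^{-1}\log3N\rceil$. Project each $m_p$ on its best set of $k$ positions, and keep the $s+1$ largest projections. Call the resulting linear forms $\hat h_{qp}$ and the retained blocks $\hat{\mathcal S}$.

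**Second stage.** Let $\langle\cdot,\cdot\rangle_N$ be the average product over the second half. Let $\mathcal V_p$ contain an empirically orthonormal basis for the span of each set of at most $2k$ positions in block $p$. For $v\in\mathcal V_p$ and a weight vector $a$, define
$$d_{p'}(a)=\max_{u\in\mathcal V_{p'}}\big|\langle a-\mathbf 1(p'=p)v,\,u\rangle_N\big| .$$
Using only $\hat{\mathcal S}$ and the block columns, solve the convex feasibility problem

$$
\|a\|_N\le C_2,\qquad \max_{p'}d_{p'}(a)^2\le\frac{C_2\Gamma}N,\qquad \sum_{p'\in\hat{\mathcal S}}d_{p'}(a)^2\le\frac{C_2(s\log2L+\Gamma)}N. \tag{5}
$$

Put $t_v=\langle v,\hat h_{qp}\rangle_N+\langle a,X_q-\sum_{p'}\hat h_{qp'}\rangle_N$. Let $\tilde h_{qp}$ minimise $\max_{v\in\mathcal V_p}|t_v-\langle v,h\rangle_N|$ over forms $h$ with at most $k$ positions in block $p$. This takes one linear program per set of positions. For fixed $(k,\lambda,\rho,\kappa)$, both stages run in time polynomial in $N$, $Q$ and $L$.

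**Theorem 2 (Uniform Estimation of Edges).** *Let Assumptions 1–4 hold. Each of the following holds for all $q$ simultaneously, with probability at least $1-(QL)^{-2}$.*

*(a) If $N\ge C(s\Gamma+\Gamma^3)$, then $\sum_p\operatorname{Var}(\hat h_{qp}-h_{qp})\le Cs\Gamma/N$.*

*(b) If the data are jointly Gaussian and $N\ge Cs\Gamma$, then*
$$\max_p\operatorname{sd}(\tilde h_{qp}-h_{qp})\le C\Big\{\sqrt{\frac\Gamma N}+\frac{s\log2L+w_q\Gamma}{N}\Big\},$$
*where $w_q$ counts the parents of $q$ with $\beta_{qp}<C_0\sqrt{\Gamma/N}$.*

*Proof sketch; full proof in Appendix C.* In the first stage, the prior cost of including a strong parent cancels against that of the comparator. Only the cost of locating its lags remains. The bias of $t_v$ is the product of the first-stage error and the imbalance allowed by (5). □

**Corollary 1 (Exact Graph Recovery).** *Under Assumptions 1–4, suppose every edge has strength at least $\beta\in(0,1]$. A polynomial-time estimator recovers the graph with probability at least $1-(QL)^{-2}$ if $N\ge C(s\Gamma/\beta^2+\Gamma^3)$. For jointly Gaussian data, it suffices that*

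$$N\ge C\Big(\frac{\Gamma}{\beta^2}+\frac{s\log2L}{\beta}\Big). \tag{6}$$

*Proof.* By (2) we may take $s\le1/(\lambda\beta^2)$, so the sample-size conditions of Theorem 2 hold and $w_q=0$. Use $\hat h$ in general and $\tilde h$ in the Gaussian case. Each error then has standard deviation at most $\rho\beta/8$. On the event used in Appendix C, empirical norms and standard deviations of these forms agree within a factor $\sqrt2$. By Lemma 1, thresholding the empirical norms at $\rho\beta/2$ selects exactly the true edges. □

## 4 THE PRICE OF FRAGMENTATION

For a well-conditioned Gaussian design, support recovery needs only order $s\Gamma+\Gamma/\beta^2$ observations [Wainwright, 2009]. By (2), this is of order $\Gamma/\beta^2$ at every admissible degree. With collinear lags, that sample size can be insufficient.

**Theorem 3 (Lower Bound).** *Let $\lambda\le1/5$, $\rho\le0.7$, $k\ge1$, $\beta\le1/128$, $L\ge3$ and $2\le s\le\min\{Q-1,\,1/(2\beta^2)\}$. Suppose an estimator recovers the graph with probability at least $2/3$ in every Gaussian model satisfying Assumptions 1–3 whose edges all have strength at least $\beta$. Then, for an absolute constant $c>0$,*

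$$N\ge c\Big\{\frac{\Gamma}{\beta^2}+\frac s\beta\log\Big(1+\sqrt{L/s}\Big)\Big\}. \tag{7}$$

*This remains true if every edge is known to have exactly one active lag.*

*Proof sketch; full proof in Appendix D.* Give one outcome $s-1$ parents whose lags have correlation $1-O(\beta)$. Each unknown lag leaves a small residual. Let the sum of these residuals be correlated with one further series. This confounding can exactly cancel the covariance created by an edge from that series. A second-moment calculation shows that the cancellation cannot be detected. □

**Remark 2 (Matching Regimes).** In the range of Theorem 3, (6) and (7) agree up to constants in two cases.

| Regime | Optimal order of $N$ |
|---|---|
| $s\le1/\beta$ | $\log(QL)/\beta^2$ |
| $L\ge s^2$ | $\log(QL)/\beta^2+s\log L/\beta$ |

So fragmentation costs at most a constant factor at moderate degree. If $s\asymp\beta^{-2}$ and $L\ge s^2$, it adds $\beta^{-3}\log L$. If $s\asymp\beta^{-2}$ and $L\le s$, (7) still requires order $\sqrt L/\beta^2$ observations.

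Maadi and Cripps show, for one pair, that collapsing highly correlated lags costs little. Theorem 3 shows that small lag errors can accumulate across parents and conceal a different edge.

## 5 CONCLUSION

Under Assumptions 1–4, the edges of an instrumented cyclic graph can be found in polynomial time without resolving their lags. For Gaussian data we have determined the sample size up to constants in the regimes of Remark 2.

The results have several limits. The bounds need not match when $s>1/\beta$ and $L<s^2$. For non-Gaussian data, our bound has an extra factor $s$ and an additive $\Gamma^3$. The lower bound uses one transition per individual and a nonstationary past, so long stationary records may be easier. The estimators take $s$, $\beta$ and the constants in the assumptions as inputs. We have not optimised numerical constants or run experiments.

# Supplementary Material

## A EXTENDED LITERATURE COMPARISON

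**Closest methods.**

| Work | Relation to this paper |
|---|---|
| Wang et al. [2020] | Iterates single-effect Bayes factors with the ordinary residual. |
| Ray and Szabó [2022] | Gives rates for the global variational optimum, without a guarantee of computing it. |
| Dalalyan and Tsybakov [2008] | Proves the oracle inequality for exact exponential weights, without the factor $1/\lambda$. The weights range over all models. |
| Baraniuk et al. [2010] | Projects on structured supports under restricted isometry conditions. |
| Das and Kempe [2011] | Analyses greedy selection through the submodularity ratio, another route to a first-stage fit. Its support grows with the logarithm of the accuracy. |
| Kelner et al. [2023] | Handles a few outlying eigenvalues. Here almost all eigenvalues may be small. |

**Borrowed ideas.** The variance penalty in our potential comes from Q-aggregation [Dai et al., 2012]. A long structured step followed by averaging appears in Allen-Zhu et al. [2017]. Lemma 2 is a blockwise form of Maurey's sampling argument. Logsdon and Mezey [2010] reduce instrumented cyclic networks to variable selection, which is the idea behind Lemma 1. The balancing weights adapt Javanmard and Montanari [2014]. The covariance perturbation in Appendix D follows Ren et al. [2015] and Cai and Guo [2017]. Their constructions hide weak coefficients, whereas ours hides the same perturbation in the lags of strong edges.

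## B PROOF OF THEOREM 1

In this appendix $\Pi_p$ may be any measure with $0<\Pi_p(\{0\})\le1$ and $\int e^{-b\|f\|^2}d\Pi_p<\infty$ for all $b>0$. This includes (4). We assume Definition 1 and put $\Lambda=2s+4$, so that $2\gamma\Lambda=\nu/16$.

For a family $\pi=(\pi_p)$ of probability measures, let $m(\pi)$ be its family of means, and define
$$V(\pi)=\sum_p\mathbb E_{\pi_p}\|f-m_p(\pi)\|^2,\qquad K(\pi)=\sum_p\mathrm{KL}(\pi_p\|\Pi_p),\qquad n(\pi)=\sum_p\pi_p(f\ne0).$$
Call $\pi$ *admissible* if each $\pi_p$ is supported in $\operatorname{supp}\Pi_p$, has finite second moments, and $n(\pi)\le s+1$.

We use the Gibbs variational inequality $\mathbb E_\pi G\le\mathrm{KL}(\pi\|\Pi)+\log\int e^Gd\Pi$. Equality holds when $d\pi\propto e^Gd\Pi$.

**Lemma 2 (From Sparse Draws to Dense Means).** *Let $\pi,\pi'$ be admissible, $\Delta=m(\pi)-m(\pi')$ and $V_+=V(\pi)+V(\pi')$. Then*

$$\|S\Delta\|^2\le\Lambda(\|\Delta\|_B^2+V_+), \tag{8}$$
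$$\frac\nu2\|\Delta\|_B^2\le\frac14\|S\Delta\|^2+\frac\nu{32}V_+. \tag{9}$$

*Proof.* Let $h_p$ be the average of $j$ draws from $\pi_p$ minus the average of $j$ draws from $\pi_p'$, all independent. Then
$$\mathbb E\|Sh\|^2=\|S\Delta\|^2+V_+/j,\qquad \mathbb E\|h\|_B^2=\|\Delta\|_B^2+V_+/j .$$
Let $n$ count the nonzero draws. Given the draws in one block, its expectation is at most $2j+2j(s+1)=j\Lambda$. Hence $\mathbb E(n\|h\|_B^2)\le j\Lambda\,\mathbb E\|h\|_B^2$.

For $j=1$, the bound $\|Sh\|^2\le n\|h\|_B^2$ gives (8). For $j=J$, we have
$$\|Sh\|^2\ge\lambda\Big(1-\frac n{2J\Lambda}\Big)\|h\|_B^2 .$$
This follows from Definition 1 when $n\le2J\Lambda$, and is trivial otherwise. Taking expectations gives $\frac\lambda2\|\Delta\|_B^2\le\|S\Delta\|^2+V_+/J$. Divide by four and use $\nu=\lambda/4$ and $J\ge32/\lambda$ to obtain (9). □

**Proposition 1 (Deterministic Bound).** *Let $y=\theta+\varepsilon$. Let $\pi^\circ$ be admissible, with $n(\pi^\circ)\le s$ and means $m^\circ$. Let $A\ge\max\{0,\,V(\pi^\circ)/2+\tau K(\pi^\circ)\}$ be finite. Suppose $z\in\mathbb R$ is such that every admissible $\pi$ satisfies*

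$$\langle\varepsilon,S\Delta\rangle\le\tau K(\pi)+\frac\nu8V(\pi)+\frac18\|S\Delta\|^2+z,\qquad\Delta=m(\pi)-m^\circ. \tag{10}$$

*Put $W=2(A+z)+e^{-\gamma T}R_0$. The outputs of Algorithm 1 satisfy:*

*(a) $\|\theta-S\hat m\|^2\le\|\theta-Sm^\circ\|^2+W$.*

*(b) If $\theta=Sm^\circ$, then $\|m-m^\circ\|_B^2\le6W/\lambda+V(\pi^\circ)$.*

*Proof.* Start with $\bar\pi_p=\delta_0$ and update $\bar\pi_p\leftarrow(1-2\gamma)\bar\pi_p+2\gamma\pi_p$ at each sweep. The family $\bar\pi$ stays admissible and has means $m$. Write $V=V(\bar\pi)$, $\Delta=m-m^\circ$, $r=y-Sm$ and $\mathcal L(m)=\frac12\|y-Sm\|^2$. Define
$$\Phi=\mathcal L(m)-\mathcal L(m^\circ)+\frac\nu4V+\tau K(\bar\pi).$$
A superscript $+$ denotes the value after one sweep.

*Step 1: comparison with $\pi^\circ$.* For a family $\pi'$, put $D(\pi')=\|m(\pi')-m\|_B^2+V(\pi')$ and
$$\Psi(\pi')=-\langle r,S(m(\pi')-m)\rangle+\frac\nu2D(\pi')+\tau K(\pi').$$
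By the variational inequality, the family $\pi$ computed in the sweep minimises $\Psi+\tau\omega n$. Either $\omega=0$ or $n(\pi)\ge s\ge n(\pi^\circ)$. In both cases $\Psi(\pi)\le\Psi(\pi^\circ)$. Expanding the square and applying (9) gives

$$
\begin{aligned}
\mathcal L(m)-\mathcal L(m^\circ)+\Psi(\pi^\circ)
&=-\frac12\|S\Delta\|^2+\frac\nu2\|\Delta\|_B^2+\frac\nu2V(\pi^\circ)+\tau K(\pi^\circ)\\
&\le A-\frac14\|S\Delta\|^2+\frac\nu{32}V .
\end{aligned}
$$

*Step 2: one sweep.* We have $V^+\le(1-2\gamma)V+2\gamma D(\pi)$, and $K$ is convex. By (8) and $2\gamma\Lambda=\nu/16$,
$$\mathcal L(m^+)\le\mathcal L(m)-2\gamma\langle r,S(m(\pi)-m)\rangle+2\gamma\,\frac\nu{32}\{D(\pi)+V\}.$$
The total coefficient of $2\gamma D(\pi)$ in the resulting bound on $\Phi^+$ is $\nu/4+\nu/32\le\nu/2$. Step 1 therefore gives

$$\Phi^+\le(1-2\gamma)\Phi+2\gamma\Big(A-\frac14\|S\Delta\|^2+\frac\nu{16}V\Big). \tag{11}$$

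*Step 3: contraction.* Put $\mathcal E(m)=\frac12\|\theta-Sm\|^2-\frac12\|\theta-Sm^\circ\|^2$. Then $\mathcal L(m)-\mathcal L(m^\circ)=\mathcal E(m)-\langle\varepsilon,S\Delta\rangle$, so (10) yields

$$\Phi\ge\mathcal E(m)+\frac\nu8V-\frac18\|S\Delta\|^2-z. \tag{12}$$

Define the convex function $H(m)=\mathcal E(m)+\frac14\|S(m-m^\circ)\|^2$. Applying (12) to one of the two copies of $-\gamma\Phi$ in (11) gives
$$\Phi^+\le(1-\gamma)\Phi+\gamma\{2A+z-H(m)\}.$$
Convexity and the update of $\bar m$ now give
$$\Phi^++H(\bar m^+)\le(1-\gamma)\{\Phi+H(\bar m)\}+\gamma(2A+z).$$

Taking $\pi=\pi^\circ$ in (10) shows $A+z\ge0$, so $2A+z\ge0$. Initially $\Phi+H(\bar m)\le R_0$, because $\frac14\|Sm^\circ\|^2\le\frac12\|\theta\|^2+\frac12\|\theta-Sm^\circ\|^2$. After $T$ sweeps, (12) therefore implies

$$\mathcal E(m)+\mathcal E(\bar m)+\frac\nu8V-\frac18\|S\Delta\|^2+\frac14\|S(\bar m-m^\circ)\|^2\le W. \tag{13}$$

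*Step 4: the two bounds.* We have $\mathcal E(m)+\mathcal E(\bar m)=2\mathcal E(\hat m)+\frac14\|S(m-\bar m)\|^2$. Also,
$$\|S\Delta\|^2\le2\|S(m-\bar m)\|^2+2\|S(\bar m-m^\circ)\|^2 .$$
So (13) gives $2\mathcal E(\hat m)\le W$, which is (a).

If $\theta=Sm^\circ$, then (13) gives $\frac38\|S\Delta\|^2+\frac\nu8V\le W$. By (9), $\frac\nu2\|\Delta\|_B^2\le\frac23W+\frac\nu{32}V(\pi^\circ)$, which implies (b). □

*Proof of Theorem 1.* We may assume that $\mathrm{KL}(\pi^\circ\|\Pi)$ is finite. Let
$$G(f)=\frac{\langle\varepsilon,S(f-m^\circ)\rangle}{\tau}-\frac{\sigma^2\|S(f-m^\circ)\|^2}{2\tau^2}.$$
Then $\mathbb E\int e^Gd\Pi\le1$, so $\int e^Gd\Pi\le1/\delta$ with probability at least $1-\delta$. For a product measure $\pi$,
$$\mathbb E_\pi\|S(f-m^\circ)\|^2=V(\pi)+\|S\Delta\|^2 .$$
Since $\sigma^2/(2\tau)=\nu/8\le1/8$, the variational inequality gives (10) with $z=\tau\log(1/\delta)$. Apply Proposition 1(a) with $A=V(\pi^\circ)/2+\tau K(\pi^\circ)$. □

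## C PROOF OF THEOREM 2

Here $N$ denotes the size of each half, which changes only constants. We take union bounds over at most $(QL)^C$ events. Constants are chosen so that the total failure probability is at most $(QL)^{-2}$.

### C.1 CONCENTRATION

We use two published bounds. Each holds with probability at least $1-2e^{-t}$.

- If $Z_i$ are independent, centred and have bounded $\psi_{1/2}$ norm, then $|\sum_{i\le N}Z_i|\le C(\sqrt{Nt}+t^2)$ [Kuchibhotla and Chakrabortty, 2022].
- If all linear forms $\xi$ in a $d$-dimensional random vector satisfy $\mathbb E\xi^4\le C(\mathbb E\xi^2)^2$, then $\|\xi\|_N^2\ge(1-C'\sqrt{(d+t)/N})\,\mathbb E\xi^2$ for all of them simultaneously [Oliveira, 2016].

For Gaussian data, Bernstein's inequality replaces $t^2$ by $t$ in the first bound, and the second bound is two-sided when $N\ge d+t$ [Vershynin, 2018].

By Assumption 4, products of standardised linear forms have bounded $\psi_{1/2}$ norm. So, under the sample-size condition of either part, the following hold on each half.

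**(E1)** For a fixed list of at most $(QL)^C$ pairs of forms,
$$|\langle\xi,\xi'\rangle_N-\mathbb E\xi\xi'|\le C\operatorname{sd}(\xi)\operatorname{sd}(\xi')\sqrt{\Gamma/N}.$$

**(E2)** Every form with at most $Cs$ positions has $\|\xi\|_N^2\ge\frac12\operatorname{Var}\xi$. For Gaussian data, also $\|\xi\|_N^2\le2\operatorname{Var}\xi$. This uses $t=C's\Gamma$ and a union bound over supports.

Put $r_0=2k\lceil128/\lambda\rceil$. In (E1) we include all pairs among $X_q$, $\varepsilon_q$, $X_q-\varepsilon_q$ and a population-orthonormal basis for each set of at most $r_0$ positions in one block. It follows that

$$\tfrac12\operatorname{Var}\xi\le\|\xi\|_N^2\le2\operatorname{Var}\xi\quad\text{if $\xi$ uses at most $r_0$ positions of one block.} \tag{14}$$

Together, (E2), Assumption 3 and (14) show that the priors (4) have block curvature $\lambda/4$ at sparsity $s+1$.

For $g\in\mathbb R^N$, let $\zeta_p(g)$ be the largest Euclidean norm of its projection on at most $2k$ columns of block $p$. Identify $\varepsilon_q$ with its data vector. Lemma 1, (E1) and (14) give

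$$\max_p\zeta_p(\varepsilon_q)^2\le C\Gamma. \tag{15}$$

**Lemma 3 (Summed Projections).** *Suppose the data are Gaussian. Fix a set $\mathcal S$ of at most $s+1$ blocks. Let $g\sim\mathcal N(0,\sigma^2I_N)$, with $\sigma\le C$, be independent of their columns. For each fixed $C'$ there is $C''$ such that*
$$\sum_{p\in\mathcal S}\zeta_p(g)^2\le C''(s\log2L+\Gamma),$$
*except where (E2) fails or on an event of probability $e^{-C'\Gamma}$.*

*Proof.* The square root of the sum is $\sup\langle g,Sh\rangle$. The supremum is over $h$ supported on $\mathcal S$, with at most $2k$ positions per block and $\|h\|_B\le1$. By (E2) and Assumption 3, these $h$ satisfy $\|Sh\|^2\le4/\lambda$. This last property depends only on the columns of $\mathcal S$.

Condition on those columns. The supremum is then $2/\sqrt\lambda$-Lipschitz in $g$. Each $\zeta_p(g)^2/\sigma^2$ is a maximum of at most $(2L+1)^{2k}$ chi-square variables with at most $2k$ degrees of freedom. The sum therefore has expectation at most $Cs\log2L$. Gaussian concentration finishes the proof. □

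### C.2 THE FIRST STAGE

Fix $q$ and drop it from the notation. Let $f_p^*$ be the data vector of $h_p$, and let $\theta=Sf^*$. Write $\zeta_p=\zeta_p(\varepsilon)$. Call $p$ *active* if $h_p\ne0$. There are at most $s+1$ active blocks.

**The comparator.** On inactive blocks take $\pi_p^\circ=\delta_0$. On active blocks take the standard Gaussian on the span of the true positions, centred at $f_p^*$. Its density relative to $\Pi_p$ is at most $1/\varpi$. We may therefore use
$$A=\frac{k(s+1)}2+\sum_{p\text{ active}}\log\frac1\varpi .$$

**Verifying (10).** Put $b=\nu/16$ and
$$I_p=\int\exp\{\langle\varepsilon,f-f_p^*\rangle-b\|f-f_p^*\|^2\}\,\Pi_p(df).$$
Apply the variational inequality in each block and sum:
$$\langle\varepsilon,S\Delta\rangle\le K(\pi)+b\{\|\Delta\|_B^2+V(\pi)\}+\sum_p\log I_p .$$
Apply (9) with $\pi'$ the point mass at $f^*$. It bounds the middle term by $\frac18\|S\Delta\|^2+\frac\nu8V(\pi)$. So (10) holds with $z=\sum_p\log I_p$.

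**Bounding $A+z$.** On the support of $\Pi_p$, the difference $f-f_p^*$ uses at most $2k$ positions. The exponent in $I_p$ is thus at most $\zeta_p^2/(2b)-\frac b2\|f-f_p^*\|^2$. There are at most $(2L+1)^k$ slabs, and the Gaussian integral over each is at most $C$.

For an inactive block, (15) gives
$$I_p\le1+C\varpi(2L+1)^ke^{\zeta_p^2/(2b)}\le1+1/Q,$$
once $C_1$ is large enough. For an active block,
$$\log\frac{I_p}\varpi\le\frac{\zeta_p^2}{2b}+\log\Big\{e^{C_1\Gamma-b\|f_p^*\|^2/2}+C(2L+1)^k\Big\}.$$

Call a parent *strong* if $\beta_{qp}\ge C_0\sqrt{\Gamma/N}$. By Lemma 1 and (14), it has $\|f_p^*\|^2\ge\rho^2C_0^2\Gamma/2$. Choose $C_0$ so that the exponential above is then at most one. The last logarithm is at most $C\log2L$ for strong parents. It is at most $C\Gamma$ for the other active blocks, of which there are at most $w+1$. Hence
$$A+z\le C\Big\{\sum_{p\text{ active}}\zeta_p^2+s\log2L+(w+1)\Gamma\Big\}.$$

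In part (a), (15) bounds this by $CD$ with $D=s\Gamma$. In part (b), $\varepsilon$ is independent of the blocks and has variance at most one. Lemma 3 then gives the same bound with

$$D=s\log2L+(w+1)\Gamma. \tag{16}$$

**The estimate.** By (E1), $\|y\|^2$ and $\|\theta\|^2$ are at most $2N$, so $e^{-\gamma T}R_0\le2$. Proposition 1(b) gives $\|m-f^*\|_B^2\le CD$. The first-stage estimate is a nearest point to $m$, in $\|\cdot\|_B$, of a set containing $f^*$. Its error is therefore at most twice that of $m$. By (14),

$$\sum_p\operatorname{Var}(\hat h_p-h_p)\le CD/N. \tag{17}$$

This proves part (a).

### C.3 THE SECOND STAGE

Assume that the data are Gaussian, take $D$ from (16), and condition on the first half.

**Feasibility of (5).** Let $v$ be a form in block $p$. By Assumption 3, the functional $\sum_{p'}\xi_{p'}\mapsto\mathbb E(v\xi_p)$ is well defined, with norm at most $\operatorname{sd}(v)/\sqrt\lambda$. Let $v^\dagger$ represent it in the span of all blocks. The map $v\mapsto v^\dagger$ is linear, and $v^\dagger-\mathbf 1(p'=p)v$ is uncorrelated with block $p'$.

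First let $v$ belong to a fixed population-orthonormal basis for at most $2k$ positions. Take $a$ to be the data vector of $v^\dagger$. Add the corresponding pairs to the list in (E1). With (14), this gives the first two constraints of (5).

The form $v^\dagger$ is independent of the blocks other than $p$, and $d_{p'}(a)\le\zeta_{p'}(a)/\sqrt N$ for those blocks. Lemma 3, applied to $\hat{\mathcal S}\setminus\{p\}$, gives the third constraint. The term $p'=p$ is covered by the second.

By (14), each $v\in\mathcal V_p$ is a combination of at most $2k$ such basis elements, with coefficients at most $\sqrt2$ in size. The triangle inequality gives feasibility for all $v\in\mathcal V_p$. Enlarging $C_2$ leaves slack in every constraint, so approximate convex optimisation suffices.

**The error of $t_v$.** Put $e_p=\hat h_p-h_p$. Then

$$t_v-\langle v,h_p\rangle_N=\langle a,\varepsilon\rangle_N-\sum_{p'}\langle a-\mathbf 1(p'=p)v,\,e_{p'}\rangle_N. \tag{18}$$

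The weights are independent of the second-half noise. So the first term is at most $C\sqrt{\Gamma/N}$ in size, for all $v$ simultaneously.

Each $e_{p'}$ uses at most $2k$ positions. The sum in (18) is therefore at most $\sqrt{2k}\sum_{p'}d_{p'}(a)\|e_{p'}\|_N$ in size. By Cauchy–Schwarz, (5), (14) and (17), the blocks in $\hat{\mathcal S}$ contribute at most $CD/N$.

Outside $\hat{\mathcal S}$ we have $e_{p'}=-h_{p'}$, so only active blocks contribute. Each contributes at most
$$C\sqrt{\Gamma/N}\,\operatorname{sd}(e_{p'})\le C(\Gamma/N+\operatorname{Var}e_{p'}).$$
For a strong parent outside $\hat{\mathcal S}$, $\Gamma/N\le C\operatorname{Var}e_{p'}$. There are at most $w+1$ other active blocks. By (17), these contributions also total at most $CD/N$.

Thus (18) is at most $r=C(\sqrt{\Gamma/N}+D/N)$ in size, for every $v$. The true $h_p$ is a candidate in the minimisation that defines $\tilde h_p$. Hence $|\langle v,\tilde h_p-h_p\rangle_N|\le2r$ for all $v\in\mathcal V_p$. This difference uses at most $2k$ positions, so $\|\tilde h_p-h_p\|_N\le2\sqrt{2k}\,r$. Equation (14) and $\Gamma/N\le\sqrt{\Gamma/N}$ give part (b). □

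## D PROOF OF THEOREM 3

**Lemma 4 (A Hidden Direction).** *Take $m$ disjoint groups of $M$ coordinates, and a unit vector $u$ supported outside them. Form a unit vector $v$ by independently choosing one coordinate uniformly from each group and giving it the value $\pm m^{-1/2}$ with a fair sign. Let $P_0=\mathcal N(0,I)$ and $P_v=\mathcal N(0,I+\alpha(uv^\top+vu^\top))$. If*
$$\alpha^2\le\frac12\qquad\text{and}\qquad\frac{3N\alpha^2}m\le\log\Big(1+\sqrt{\frac M{2m}}\Big),$$
*then the total variation distance between $P_0^N$ and $\mathbb E_vP_v^N$ is less than $1/3$.*

*Proof.* Write the covariance of $P_v$ as $I+A_v$, and let $v'$ be an independent copy of $v$. Gaussian integration gives
$$\int\frac{dP_v\,dP_{v'}}{dP_0}=\det(I-A_vA_{v'})^{-1/2}=(1-x)^{-1},\qquad x=\alpha^2\langle v,v'\rangle .$$
The variable $x$ is symmetric and $|x|\le1/2$. Put $t=\operatorname{artanh}x$, so that $|t|\le3|x|/2$ and $(1-x)^{-1}=e^t\cosh t$. Then
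$$\mathbb E(1-x)^{-N}=\mathbb E\{\cosh(Nt)\cosh^Nt\}\le\mathbb E\cosh(2Nt)\le\mathbb E\cosh(3Nx).$$
With $\psi=3N\alpha^2/m$, the last expectation equals $\{1+(\cosh\psi-1)/M\}^m$. Now
$$\cosh\psi-1\le(e^\psi-1)^2/2\le M/(4m),$$
so the chi-square divergence is at most $e^{1/4}-1$. The total variation distance is at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. □

In both constructions below, the data are a fixed function of the Gaussian vector in Lemma 4 and of independent noise. Every alternative has a different graph from the null. Under the conditions of Lemma 4, no estimator can therefore succeed with probability $2/3$ in all these models.

Unless specified otherwise, past values and covariates are independent standard Gaussians. For $q\ge2$, let $Y_q=X_q+E_q$ with independent standard Gaussian $E_q$. In every case $c_q=1$, $a_q=0$ and $\operatorname{Var}E_q\le1$. Thus $\operatorname{sd}(U_q)\le\sqrt2$, and Assumption 1 holds with $\rho=0.7$.

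**The first term.** Apply Lemma 4 to $(z,\xi)$, where $\xi$ lists the $M=(Q-1)L$ past values of outcomes $2,\dots,Q$. Take $m=1$, $u=e_z$ and $\alpha=2\beta$, and set $Y_1=X_1+z$.

The null graph is empty. Each alternative has one single-lag edge, of strength at least $\alpha/\sqrt2\ge\beta$. The only correlation between blocks has size $\alpha/\sqrt2$, so Assumption 3 holds. Lemma 4 gives
$$N>\frac{\log(1+\sqrt{M/2})}{12\beta^2}\ge\frac{c\,\Gamma}{\beta^2}.$$

**The second term.** Put
$$m=s-1,\qquad M=\lfloor(L-1)/2\rfloor,\qquad a=\sqrt{2\beta}\le\tfrac18,\qquad\vartheta=\frac a{1-a^2}.$$
Apply Lemma 4 to $(z,w,\xi)$ with $u=(e_z+e_w)/\sqrt2$ and $\alpha=\sqrt2a$. Index $\xi$ by $p\in\{3,\dots,m+2\}$ and $i\le M$.

Let $T_p$ be further independent standard Gaussians. The past values of outcome $p$ are
$$T_p,\qquad T_p+\vartheta\xi_{pi},\qquad T_p-\vartheta\xi_{pi}\qquad(i=1,\dots,M),$$
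with any remaining lag independent. Set $Y_2^{(-1)}=w$ and
$$Y_1=m^{-1/2}\sum_pT_p+X_1+z .$$
Under the null, outcome 1 has the parents $3,\dots,m+2$, each at one lag.

Under the alternative $v$, let $i_p$ and $\sigma_p$ be the chosen coordinates and signs. The variable $\langle v,\xi\rangle$ has covariance $a$ with both $z$ and $w$, while $z$ and $w$ are uncorrelated. Gaussian regression gives
$$z=\vartheta\langle v,\xi\rangle-a\vartheta w+E_1,$$
where $E_1$ is independent of the past and has variance at most one. Consequently,
$$Y_1=m^{-1/2}\sum_p(T_p+\sigma_p\vartheta\xi_{pi_p})-a\vartheta\,Y_2^{(-1)}+X_1+E_1 .$$

Each original parent still has exactly one active lag. Under both hypotheses its strength is at least $1/\sqrt{2m}\ge\beta$. The alternative also has the edge $2\to1$, of strength at least $a^2/\sqrt2\ge\beta$. Outcome 1 thus has at most $s$ parents.

It remains to check Assumption 3. Choose orthonormal bases within blocks that contain $Y_1/\sqrt3$, $w$, the $T_p$ and the $\xi_{pi}$. The joint Gram matrix is $I+R$, where $R$ has at most three couplings:

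- $1/\sqrt3$ between $Y_1/\sqrt3$ and $m^{-1/2}\sum_pT_p$;
- $a/\sqrt3$ between $Y_1/\sqrt3$ and $\langle v,\xi\rangle$;
- $a$ between $w$ and $\langle v,\xi\rangle$.

Hence $\|R\|\le(1+a)/\sqrt3+a<4/5$, and Assumption 3 holds with $\lambda=1/5$.

Since $\alpha^2=4\beta$, $s/2\le m\le s$ and $M\ge L/4$, Lemma 4 gives
$$N>\frac m{12\beta}\log\Big(1+\sqrt{\frac M{2m}}\Big)\ge\frac{cs}\beta\log\Big(1+\sqrt{L/s}\Big).$$
Averaging the two lower bounds proves (7). □
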